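# An inductive proof of the efficiency estimate for subgradient projection level methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kiwiel's relaxation level algorithm minimizes a convex function, with subgradients bounded by $L_f$, over a compact convex set whose diameter has a known bound $\bar D$. He showed that, if the initial gap is at most $\bar DL_f$, the algorithm certifies accuracy $\epsilon$ once the iteration count exceeds an explicit multiple of $(\bar DL_f/\epsilon)^2$. We prove this theorem, with the same hypotheses and constant, by following one potential from each iteration to the next. The iterations are not divided into groups, and no series is summed. The same induction also yields a slightly smaller constant. A pointwise form of the potential gives the known estimate for the level method of Lemaréchal, Nemirovskii and Nesterov.

## 1 Introduction

This note concerns level methods for the problem

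$$f^*=\min\{\,f(x):x\in S\,\}.\tag{1.1}$$

Here $S\subset\mathbb R^N$ is nonempty, compact and convex, and $f$ is convex and Lipschitz continuous on $S$ with constant $L_f>0$. At any $x\in S$ an oracle returns $f(x)$ and a subgradient $g_f(x)$ with $|g_f(x)|\le L_f$.

Polyak's subgradient projection method [Pol69] needs the value $f^*$. Level methods [KAC91, LNN95] replace it by a target lying a fraction $\kappa\in(0,1)$ of the way from an upper bound on $f^*$ down to a lower bound. The relaxation level algorithm of Kiwiel [Kiw93] (see also [Kiw96]) does this with general models of $f$, stepsizes in $[t_{\min},t_{\max}]\subset(0,2)$, and a known bound $\bar D\ge\operatorname{diam}(S)$. Let

$$\tau=t_{\min}(2-t_{\max}),\qquad c_0=\frac1{\tau\kappa^2(1-\kappa^2)},\qquad c_{\rm RLA}=c_0+\frac1{2e\ln(1/\kappa)}.\tag{1.2}$$

The main result of [Kiw93], its Theorem 3.6, says that if the initial gap between the bounds is at most $\bar DL_f$, then the gap is below $\epsilon$ after any $k>c_{\rm RLA}(\bar DL_f/\epsilon)^2$ iterations.

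The proofs of such estimates that we know share one plan. The iterations are divided into groups, and the length of each group is bounded by summing Fejér inequalities. The gaps in the earlier groups are then estimated backwards from the final gap, and a geometric series is summed. This plan is followed in [LNN95], [Kiw93, §§3 and 8] and [Nes04, §3.3.3], and it is built into the accelerated methods of [Lan15]. In [Kiw93] a logarithmic bound on the number of groups is needed as well.

We replace all of this counting by the single inequality

$$(\text{radius})^2+\frac{\tau\kappa^2}{L_f^2}\,(\text{number of serious steps})\,(\text{gap})^2\le M,\qquad M=\frac{\bar D^2}{1-\kappa^2}.\tag{1.3}$$

The radius is a quantity that the algorithm already maintains. A serious step takes from the first term at least as much as it adds to the second. Any other step resets the first term to $\bar D^2$ and multiplies the second by at most $\kappa^2$. Since $\bar D^2+\kappa^2M=M$, both kinds of step preserve (1.3).

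The remaining ingredients are known, and we prove them in full. Lemma 2.2 combines Agmon's inequality [Agm54] with [Kiw93, Lemma 3.1]. Lemma 3.1 is the localization property of [Kiw93, Lemmas 3.3 and 4.1], obtained here without summation. Potentials that pay for occasional resets are standard in amortized analysis [Tar85], and potential proofs for other first-order methods appear in [BaG19, BUG26]. We have not seen (1.3), or its pointwise form (5.2), in the literature.

The algorithm is stated in §2, and §3 completes the proof of Kiwiel's theorem. The next two sections are supplements. In §4 we lower the constant and show that, for one choice of parameters, the new constant is exact for the certified gap. In §5 we treat lower bounds obtained by minimizing the full cutting-plane model.

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, $P_C$ for the projection onto a nonempty closed convex set $C$, and $S^*$ for the solution set of (1.1). We let $a_+=\max\{a,0\}$ and $\lambda=\tau\kappa^2/L_f^2$.

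## 2 The relaxation level algorithm

The linearization of $f$ at an iterate $x^k$ is $f^k=f(x^k)+\langle g_f(x^k),\cdot-x^k\rangle$. A *model* at iteration $k$ is any closed convex function $\phi^k:\mathbb R^N\to(-\infty,\infty]$ such that $\phi^k\ge f^k$ everywhere and $\phi^k\le f^*$ on $S^*$. The simplest one is $f^k$ itself.

**Algorithm 2.1.**

*Step 0 (Initialization).* Take $x^1\in S$, $f^1_{\rm low}\le f^*$, $\bar D\ge\operatorname{diam}(S)$, $0<\kappa<1$ and $0<t_{\min}\le t_{\max}<2$. Set $r_1=\bar D$ and $k=1$.

*Step 1 (Level).* Set
$$f^k_{\rm up}=\min_{j\le k}f(x^j),\qquad \Delta^k=f^k_{\rm up}-f^k_{\rm low},\qquad f^k_{\rm lev}=f^k_{\rm up}-\kappa\Delta^k .$$

*Step 2 (Projections).* Take a model $\phi^k$ and $t_k\in[t_{\min},t_{\max}]$, and let $C^k=\{x:\phi^k(x)\le f^k_{\rm lev}\}$. If $C^k=\emptyset$, go to Step 4. Otherwise set
$$y^k=P_{C^k}(x^k),\qquad z^k=x^k+t_k(y^k-x^k),\qquad w^k=P_S(z^k),$$
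$$\sigma_k=t_k(2-t_k)|y^k-x^k|^2+|w^k-z^k|^2 .$$
If $\sigma_k>r_k^2$, go to Step 4.

*Step 3 (Serious step).* Set $x^{k+1}=w^k$, $r_{k+1}=(r_k^2-\sigma_k)^{1/2}$ and $f^{k+1}_{\rm low}=f^k_{\rm low}$. Go to Step 1 with $k+1$ in place of $k$.

*Step 4 (Null step).* Set $x^{k+1}=x^k$ and $r_{k+1}=\bar D$. Take any $f^{k+1}_{\rm low}\in[f^k_{\rm lev},f^*]$, by default $f^k_{\rm lev}$. Go to Step 1 with $k+1$ in place of $k$.

This is Algorithm 2.2 of [Kiw93], whose $\rho_k$ and $\rho^k_\phi+\rho^k_S$ are our $\bar D^2-r_k^2$ and $\sigma_k$. We have left out the stopping tests. They only cut a run short, so our estimates hold for every iteration completed before a stop.

Step 4 makes sense only if $f^k_{\rm lev}\le f^*$, and Lemma 3.1 will show that this holds whenever it is reached. By construction, the lower bounds are nondecreasing and at most $f^*$, while the upper bounds are nonincreasing and at least $f^*$. Hence the gap at the end of iteration $k$, namely $\hat\Delta^k=f^k_{\rm up}-f^{k+1}_{\rm low}$, satisfies

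$$f^k_{\rm up}-f^*\le\hat\Delta^k,\qquad 0\le\Delta^{k+1}\le\hat\Delta^k,\qquad 
\begin{cases}\hat\Delta^k=\Delta^k&\text{if step $k$ is serious,}\\ \hat\Delta^k\le\kappa\Delta^k&\text{if step $k$ is null.}\end{cases}\tag{2.1}$$

All the geometry we need is in the following lemma.

**Lemma 2.2.** *If $C^k\ne\emptyset$, then*

$$\sigma_k\ge\lambda(\Delta^k)^2,\tag{2.2}$$

$$|w^k-y|^2\le|x^k-y|^2-\sigma_k\qquad\text{for all }y\in C^k\cap S.\tag{2.3}$$

*Proof.* We have
$$f^k_{\rm up}-\kappa\Delta^k\ge\phi^k(y^k)\ge f^k(y^k)\ge f^k_{\rm up}-L_f|y^k-x^k|.$$
Thus $|y^k-x^k|\ge\kappa\Delta^k/L_f$, and (2.2) follows from $t_k(2-t_k)\ge\tau$.

If $C$ is closed and convex, $y\in C$ and $d=P_C(x)-x$, then $\langle y-x,d\rangle\ge|d|^2$. For $t\ge0$, expanding the square therefore gives
$$|x+td-y|^2\le|x-y|^2-t(2-t)|d|^2 .$$
Taking $(C,x,t)=(C^k,x^k,t_k)$ and then $(S,z^k,1)$ yields (2.3). □

## 3 Efficiency

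We first check that a null step occurs only when the level is below $f^*$. This shows that the algorithm is well defined. Fix $x^*\in S^*$.

**Lemma 3.1.** *If $f^k_{\rm lev}\ge f^*$, then step $k$ is serious and $|x^{k+1}-x^*|\le r_{k+1}$.*

*Proof.* We use induction on $k$, and begin by showing that $|x^k-x^*|\le r_k$. This is clear if $r_k=\bar D$. Otherwise step $k-1$ was serious. It left the lower bound unchanged, so $f^{k-1}_{\rm lev}\ge f^k_{\rm lev}\ge f^*$, and the induction hypothesis gives the inequality.

Since $\phi^k(x^*)\le f^*\le f^k_{\rm lev}$, we have $x^*\in C^k$. Now (2.3) gives $0\le|w^k-x^*|^2\le r_k^2-\sigma_k$, which proves both assertions. □

Let $n_k$ and $l_k$ be the numbers of serious and null steps among iterations $1,\dots,k$, so that $k=n_k+l_k$. Set $n_0=0$ and $\hat\Delta^0=\Delta^1$. The next lemma is (1.3).

**Lemma 3.2.** *For all $k\ge0$,*

$$V_k:=r_{k+1}^2+\lambda n_k(\hat\Delta^k)^2\le M:=\frac{\bar D^2}{1-\kappa^2}.\tag{3.1}$$

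*Proof.* We have $V_0=\bar D^2\le M$. Suppose $V_{k-1}\le M$, and recall (2.1). If step $k$ is serious, then by (2.2)
$$V_k=r_k^2-\sigma_k+\lambda(n_{k-1}+1)(\Delta^k)^2\le r_k^2+\lambda n_{k-1}(\Delta^k)^2\le V_{k-1}\le M.$$
If it is null, then
$$V_k\le\bar D^2+\kappa^2\lambda n_{k-1}(\Delta^k)^2\le\bar D^2+\kappa^2V_{k-1}\le\bar D^2+\kappa^2M=M.\qquad\square$$

Kiwiel's theorem follows at once.

**Theorem 3.3.** *For every $k\ge1$, Algorithm 2.1 satisfies*

$$k(\hat\Delta^k)^2\le c_0(\bar DL_f)^2+\frac{(\Delta^1)^2}{2e\ln(1/\kappa)}.\tag{3.2}$$

*In particular, if $\Delta^1\le\bar DL_f$, then for each $\epsilon>0$*

$$k>c_{\rm RLA}(\bar DL_f/\epsilon)^2\quad\Longrightarrow\quad f^k_{\rm up}-f^*\le\hat\Delta^k<\epsilon.\tag{3.3}$$

*Proof.* Lemma 3.2 gives $n_k(\hat\Delta^k)^2\le M/\lambda=c_0(\bar DL_f)^2$. By (2.1), $\hat\Delta^k\le\kappa^{l_k}\Delta^1$. The inequality $ue^{-u}\le1/e$, at $u=2l_k\ln(1/\kappa)$, then gives
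$$l_k(\hat\Delta^k)^2\le l_k\kappa^{2l_k}(\Delta^1)^2\le\frac{(\Delta^1)^2}{2e\ln(1/\kappa)} .$$
Adding the two bounds yields (3.2). If $\Delta^1\le\bar DL_f$, the right side of (3.2) is at most $c_{\rm RLA}(\bar DL_f)^2$, and (3.3) follows. □

**Remark 3.4.** The statement in [Kiw93] also records the least value of $c_{\rm RLA}$, which is a matter of calculus. We have $\tau\le1$, with equality only for $t_{\min}=t_{\max}=1$. In that case, with $q=\kappa^2$ and $u=-\ln q$, the constant equals $q^{-1}+(1-q)^{-1}+(eu)^{-1}$. Its second derivative in $q$ is
$$\frac2{q^3}+\frac2{(1-q)^3}+\frac{2-u}{eq^2u^3},$$
which is positive because $(2-u)/u^3>-1/4$. The minimizer is therefore the unique root of $q^{-2}=(1-q)^{-2}+(equ^2)^{-1}$. Numerically, $\kappa\approx0.677653$ and $c_{\rm RLA}\approx4.49950$.

**Remark 3.5.** Null steps need no new oracle call, so the oracle cost is governed by $n_k$. Lemma 3.2 shows that $\hat\Delta^k<\epsilon$ whenever $n_k>c_0(\bar DL_f/\epsilon)^2$, whatever the initial gap. This is the bound behind [Kiw93, Theorem 5.1].

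## 4 Sharpening the constant

The induction in Lemma 3.2 starts with room to spare, since $V_0=\bar D^2$ and $M=\bar D^2/(1-\kappa^2)$. Using that room reduces the second term of $c_{\rm RLA}$ by a factor of at least $e$. Let

$$s=\frac1{\tau(1-\kappa^2)},\qquad c^\sharp=c_0+\max_{l=0,1,\dots}(l-s)\kappa^{2l}.$$

**Theorem 4.1.** *If $\Delta^1\le\bar DL_f$, then $k(\hat\Delta^k)^2\le c^\sharp(\bar DL_f)^2$ for all $k\ge1$, so (3.3) holds with $c^\sharp$ in place of $c_{\rm RLA}$. Moreover, $c^\sharp-c_0\le(c_{\rm RLA}-c_0)/e$.*

*Proof.* Replace $n_k$ by $n_k+s$ in (3.1). The new initial value is $\bar D^2+\lambda s(\Delta^1)^2\le M$, and the induction step is unchanged. Hence $(n_k+s)(\hat\Delta^k)^2\le c_0(\bar DL_f)^2$. Adding
$$(l_k-s)(\hat\Delta^k)^2\le(l_k-s)_+\kappa^{2l_k}(\bar DL_f)^2$$
proves the first assertion.

Next, $ue^{-u}\le1/e$ for all real $u$ gives $(l-s)\kappa^{2l}\le\kappa^{2s}(c_{\rm RLA}-c_0)$. Finally, $\ln\kappa^2\le\kappa^2-1$ gives $\kappa^{2s}\le e^{-1/\tau}\le1/e$. □

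For $t_{\min}=t_{\max}=1$ and $\kappa^2=1/2$ we have $c_0=4$, $s=2$ and $c^\sharp=33/8$. For these parameters, the following example shows that no smaller constant bounds $k(\hat\Delta^k)^2/(\bar DL_f)^2$ on all problems. It concerns the certified gap $\hat\Delta^k$ only, and says nothing about the true error $f^k_{\rm up}-f^*$.

**Example 4.2.** Define $h_1,\dots,h_{30}>0$ by letting $h_i^2$ equal $1/2$ for the first 2 indices, $1/4$ for the next 4, $1/8$ for the next 8, and $1/16$ for the last 16. For $i\le31$, let $u^i\in\mathbb R^{31}$ be the positive multiple of the $i$th coordinate vector with
$$|u^i|^2=\tfrac1{32}\quad(i\text{ odd}),\qquad|u^i|^2=h_i^2-\tfrac1{32}\quad(i\text{ even}).$$
Then $|u^i-u^{i+1}|=h_i$, and the convex hull $S$ of these points has diameter at most 1.

Let $f$ be the distance to $S$, so that $L_f=1$. For $i\le30$, the unit vector $g^i=(u^i-u^{i+1})/h_i$ satisfies $\langle g^i,u^j-u^i\rangle\le0$ for all $j$. It is thus an outer normal to $S$ at $u^i$, and a subgradient of $f$ there. Let $g_f(u^i)=g^i$ for these $i$, and $g_f=0$ elsewhere on $S$.

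Run the algorithm with $x^1=u^1$, $f^1_{\rm low}=-1$, $\bar D=1$, $\kappa^2=1/2$, $t_k=1$, $\phi^k=f^k$ and the default lower bounds. Then $f^k_{\rm up}=0$ throughout. After $l$ null steps the squared gap is $2^{-l}$, and a trial step from $u^i$ has direction $-g^i$ and squared length $2^{-l-1}$. For $l=0,1,2,3$ the algorithm therefore makes $2^{l+1}$ serious steps of the form $u^i\to u^{i+1}$. These bring the radius to zero, and for $l\le2$ a null step follows. Iteration 33 is the 30th serious step, and $33(\hat\Delta^{33})^2=33/8$.

## 5 Level control via full model minimization

We now turn to a variant that needs neither $\bar D$ nor null steps. Let $\check f^k=\max_{j\le k}f^j$, and modify Algorithm 2.1 as follows:

- Step 1 uses $f^k_{\rm low}=\min_S\check f^k$.
- The model is also required to satisfy $\phi^k\le\check f^k$ on $S$.
- There is no radius, and every iteration sets $x^{k+1}=w^k$.

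The set $C^k$ contains each $y\in S$ with $\check f^k(y)\le f^k_{\rm lev}$, in particular each minimizer of $\check f^k$ on $S$. So $C^k$ is nonempty and Lemma 2.2 applies. The level method of [LNN95] is the case where $t_k=1$ and $\phi^k$ equals $\check f^k$ on $S$ and $+\infty$ elsewhere.

The next result is [Kiw93, Theorem 8.1]. To prove it we give each point of $S$ its own potential, with the distance to that point in the role of the radius.

**Theorem 5.1.** *Let $D=\operatorname{diam}(S)$. For every $k\ge1$, the modified algorithm satisfies*

$$f^k_{\rm up}-f^*\le\Delta^k\quad\text{and}\quad k(\Delta^k)^2\le c_0(DL_f)^2.\tag{5.1}$$

*Proof.* The first inequality holds because $\check f^k\le f$. For $y\in S$ let $\gamma_k(y)=(f^k_{\rm up}-\check f^k(y))_+$, and set $\gamma_0=\gamma_1$. Then $\gamma_k(y)$ is nonincreasing in $k$, and $\max_S\gamma_k=\Delta^k$. We show by induction that

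$$V_k(y):=|x^{k+1}-y|^2+\lambda k\gamma_k(y)^2\le M:=\frac{D^2}{1-\kappa^2}\qquad\text{for all }y\in S.\tag{5.2}$$

This is clear for $k=0$. Assume it for $k-1$.

If $\check f^k(y)\le f^k_{\rm lev}$, then $y\in C^k$. Lemma 2.2 and $\gamma_k(y)\le\Delta^k$ give
$$V_k(y)\le|x^k-y|^2+\lambda(k-1)\gamma_k(y)^2\le V_{k-1}(y)\le M.$$
Taking for $y$ a minimizer of $\check f^k$ on $S$, we get $\lambda k(\Delta^k)^2\le M$, which is the second inequality of (5.1).

If instead $\check f^k(y)>f^k_{\rm lev}$, then $\gamma_k(y)\le\kappa\Delta^k$. The bound just obtained gives
$$V_k(y)\le D^2+\kappa^2\lambda k(\Delta^k)^2\le D^2+\kappa^2M=M.$$
This completes the induction. □

## 6 Conclusions

Under both level controls considered here, the counting in the efficiency proof reduces to one alternative. Either a Fejér inequality pays for the current step, or the relevant gap is multiplied by at most $\kappa$. In the second case the identity $\bar D^2+\kappa^2M=M$ (with $D$ for $\bar D$ in §5) restores the bound. This identity does the work that the groups and the geometric series do in earlier proofs, with no loss in the constants.

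## References

[Agm54] S. Agmon, *The relaxation method for linear inequalities*, Canad. J. Math. **6** (1954) 382–392.

[BaG19] N. Bansal and A. Gupta, *Potential-function proofs for gradient methods*, Theory Comput. **15**, no. 4 (2019) 1–32.

[BUG26] D. Berg Thomsen, M. Upadhyaya, B. Goujaud, A. Dieuleveut and A. Taylor, *Finding simple proofs for first-order optimization*, arXiv:2607.08753, 2026.

[KAC91] S. Kim, H. Ahn and S.-C. Cho, *Variable target value subgradient method*, Math. Programming **49** (1991) 359–369.

[Kiw93] K. C. Kiwiel, *The efficiency of subgradient projection methods for convex nondifferentiable optimization*, Research Report 1845, INRIA, Rocquencourt, 1993.

[Kiw96] K. C. Kiwiel, *The efficiency of subgradient projection methods for convex optimization, Part I: General level methods*, SIAM J. Control Optim. **34** (1996) 660–676.

[Lan15] G. Lan, *Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization*, Math. Programming **149** (2015) 1–45; arXiv:1309.5547.

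[LNN95] C. Lemaréchal, A. Nemirovskii and Yu. Nesterov, *New variants of bundle methods*, Math. Programming **69** (1995) 111–147. Earlier version: Research Report 1508, INRIA, 1991.

[Nes04] Yu. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*, Kluwer, Boston, 2004.

[Pol69] B. T. Polyak, *Minimization of unsmooth functionals*, U.S.S.R. Comput. Math. and Math. Phys. **9** (1969) 14–29.

[Tar85] R. E. Tarjan, *Amortized computational complexity*, SIAM J. Algebraic Discrete Methods **6** (1985) 306–318.
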